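\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\obj}{\Phi_{\mathrm{obj}}}
\newcommand{\Gs}{G^{\mathrm{sp}}}

\title[On Representing Foldable MILPs by Graph Neural Networks]{On Representing Foldable Mixed-Integer Linear Programs by Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph neural networks (GNNs) are known to represent the feasibility, the optimal value, and an optimal solution of a mixed-integer linear program (MILP) if the Weisfeiler--Lehman test tells all its vertices apart, and random features can enforce this condition. This work replaces the condition by exact ones. The optimal values of the MILPs that GNNs confuse with a given instance lie between the values of two quotient programs. We show that these bounds are sharp, and deduce necessary and sufficient conditions for the three prediction tasks. We then determine how many random feature values are needed to solve all three tasks on every instance. For $p$ integer variables and failure probability $\epsilon$, the answer is $(1+o(1))\,p/(2\ln\frac1{1-\epsilon})$, regardless of the numbers of constraints and continuous variables. If only the integer variables receive features, the threshold has order $p^2$.
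\end{abstract}

\maketitle

\section{Introduction}

A mixed-integer linear program (MILP) asks for the minimum of a linear function over the points of a polyhedron at which prescribed coordinates are integers. Since Gasse et al.\ \cite{gasse}, a standard way to apply machine learning to such a problem has been to encode it as a bipartite graph and run a graph neural network (GNN) on it. Chen, Liu, Wang, Lu, and Yin \cite{milp} began the theory of this approach by studying feasibility, optimal values, and optimal solutions. We ask for the precise scope of their results:
\begin{align}
&\text{On which MILPs can a GNN decide feasibility?}\tag{Q1}\label{q1}\\
&\text{On which MILPs can a GNN compute the optimal value?}\tag{Q2}\label{q2}\\
&\text{On which MILPs can a GNN output an optimal solution?}\tag{Q3}\label{q3}
\end{align}
For the remaining MILPs, we ask how much symmetry breaking is required.

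GNNs solve all three tasks for linear programs \cite{lp}, but not for MILPs \cite[Lemma 3.2]{milp}. They succeed on \emph{unfoldable} MILPs, whose $m$ constraints and $n$ variables all receive distinct colors in the Weisfeiler--Lehman (WL) test \cite[Theorems 4.2--4.4]{milp}. With a continuous random feature on every vertex they succeed on all MILPs \cite[Theorems 5.1--5.3]{milp}. Later work extends \eqref{q1} and \eqref{q2} to \emph{MP-tractable} instances, whose matrix is constant on every block of color classes, and treats \eqref{q3} when all variables have distinct colors \cite{branch,qp}. Some further instances are identified by the WL test up to isomorphism \cite{akrv,orgeval}. All of these are sufficient conditions for the three tasks. In the other direction, formulation symmetries are known to obstruct \eqref{q3} \cite{orbit}.

The universality proofs for random features \cite{abboud,milp,gonon} make the features distinct. With independent discrete features this takes order $(m+n)^2$ values. Identifiers adapted to the instance are studied in \cite{orbit,local}. Nerem et al.\ \cite{nerem} study finitely many random colors on general graphs and prove trade-offs between colors and trials.

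\medskip
\paragraph{\textbf{Our contributions}}
We attach to an MILP two values $\Phi^-\le\Phi^+$. The first requires only the sum over each color class of integer variables to be an integer. The second requires each such class to take a single integer value.
\begin{itemize}[leftmargin=*]
\item (The exact limitation of GNNs) Consider the GNNs of \cite{milp} and an instance with finite bounds and two constraints of equal color. The smallest and largest optimal values among the instances indistinguishable from it are $\Phi^-$ and $\Phi^+$. After a redundant reformulation, this holds for every instance, and also for the stronger GNNs of \cite{branch,qp}.
\item (Representable foldable MILPs) We obtain necessary and sufficient conditions for \eqref{q1}--\eqref{q3}. In particular, we find the largest extension of the MP-tractable class on which the GNNs of \cite{milp} answer \eqref{q1} and \eqref{q2}, and the largest class on which either type of GNN answers \eqref{q3}.
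\item (Sharp thresholds for random features) Let $p$ be the number of integer variables, and give every vertex one of $q$ random labels. As $p\to\infty$ with $p/q\to\lambda$, the best worst-case probability of answering all three questions tends to $e^{-\lambda/2}$, uniformly in $m$ and $n$. Thus order $(m+n)^2$ values are replaced by order $p$, with the optimal constant. We also give an exact formula, for mixed-binary programs, for every instance-independent scheme that labels only the integer variables.
\end{itemize}

Several tools come from elsewhere. Averaging over color classes is due to Grohe, Kersting, Mladenov, and Selman \cite{gkms}. The relaxation $\Phi^-$ is the orbital shrinking of Fischetti and Liberti \cite{fl}, with color classes in place of orbits. Van der Hulst \cite{hulst} uses color refinement to fold MILPs, records the folklore fact that continuous variables can always be folded, and gives sufficient conditions for shrinking to be exact. Our balancing of symmetric variables is the core point argument of \cite{bhj,hrs}, and our last lower bound uses a parity cancellation in the spirit of Cai, F\"urer, and Immerman \cite{cfi}. The new points are the sharpness of $\Phi^\pm$, the resulting characterizations, and the thresholds.

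Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:range} determines what GNNs cannot see, Section~\ref{sec:rep} characterizes what they can represent, and Section~\ref{sec:random} treats random features. Section~\ref{sec:concl} concludes. The proofs for Sections~\ref{sec:rep} and~\ref{sec:random} are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Write $[k]=\{1,\dots,k\}$. We consider
\begin{equation}\label{milp}
\min_{x\in\bR^n}\ c^\top x\quad\text{s.t.}\quad Ax\circ b,\quad l\le x\le u,\quad x_j\in\bZ\ \ (j\in I),
\end{equation}
with real data, $\circ\in\{\le,=,\ge\}^m$, and $p=|I|$. Bounds may be infinite unless stated otherwise. The optimal value $\obj\in[-\infty,+\infty]$ is an infimum, and equals $+\infty$ exactly for infeasible instances. An instance is \emph{mixed-binary} if all its integer variables have bounds $0$ and $1$. A \emph{dataset} is a finite set of instances of a common size.

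\subsection{MILP-graphs and graph neural networks}
We identify \eqref{milp} with a bipartite graph $G$. Constraint $i$ has the feature $(b_i,\circ_i)$, variable $j$ has the feature $(c_j,l_j,u_j,\mathbb I_{j\in I})$, and the edge between them has weight $A_{ij}$. A GNN embeds the features as vectors $s_i^0,t_j^0$ and computes, for $\ell=1,\dots,L$,
\[
s_i^\ell=U_V^\ell\Big(s_i^{\ell-1},\sum_j f^\ell(t_j^{\ell-1},A_{ij})\Big),\qquad
t_j^\ell=U_W^\ell\Big(t_j^{\ell-1},\sum_i g^\ell(s_i^{\ell-1},A_{ij})\Big).
\]
A graph-level output is a function of $(\sum_i s_i^L,\sum_j t_j^L)$. A node-level output assigns to variable $j$ a function of these sums and $t_j^L$. All maps are continuous. We treat two architectures.
\begin{itemize}[leftmargin=*]
\item \emph{Weighted} GNNs \cite{milp} have messages of the form $f(t,a)=a\tilde f(t)$, and likewise for $g$.
\item \emph{Edge-aware} GNNs \cite{branch,qp} have arbitrary messages that vanish at $a=0$.
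\end{itemize}
A statement that names neither architecture holds for each of them.

\subsection{Equitable partitions}
In the weighted case let $\varphi(a)=a$. In the edge-aware case let $\varphi(0)=0$, and let the other values $\varphi(a)$ be linearly independent formal symbols.

Partition the constraints into classes $R$ and the variables into classes $C$. The partition is \emph{equitable} if the features are constant on classes and, for all $R$ and $C$,
\[
\sum_{j\in C}\varphi(A_{ij})\ \text{ is independent of } i\in R,\qquad
\sum_{i\in R}\varphi(A_{ij})\ \text{ is independent of } j\in C.
\]
In both cases this implies the same conditions for the ordinary sums of entries. The WL test computes the coarsest equitable partition, which we call \emph{stable}. Its classes of integer variables are the \emph{integer classes}.

The \emph{parameters} of an equitable partition are its class sizes, its features, and the sums above. Two equitable partitions \emph{match} if some bijection of their classes preserves the parameters. We write $G\sim G'$ if $G$ and $G'$ have matching equitable partitions. The next lemma is the standard link between GNNs and the WL test \cite{xu,lp}.

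\begin{lemma}\label{lem:gnn}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Node-level outputs are constant on the classes of any equitable partition and agree on matched classes. Graph-level outputs agree on equivalent instances.
\item The vertices of any dataset can be colored so that the following hold. The colors induce the stable partition of each instance. Two instances are equivalent if and only if their color counts agree, and then classes of equal color match. Every function of the color counts is a graph-level output on the dataset, and every function of the counts and the color of $j$ is a node-level output.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the states are constant on classes, then the aggregated message at a vertex is determined by its class, these states, and the parameters. Use induction on $\ell$.

(b) Run the WL test on the disjoint union of the instances until it stabilizes. Continuous maps can be prescribed freely on finite sets. Hence some GNN has, after each layer, the unit vector indexed by the current color as its state. Its messages are $a$ times this vector in the weighted case, and the unit vector indexed by the color and $a\ne0$ in the edge-aware case. The final sums are the color counts, and the output map can be prescribed freely. Equal counts give matching stable partitions, and equivalent instances have equal counts by (a).
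\end{proof}

\subsection{Two mappings defined by the quotient}
Round the bounds of the integer variables inward to integers, and let $X(G)$ be the set of real vectors that satisfy $Ax\circ b$ and the resulting bounds.

\begin{definition}
The \emph{shrunk value} and the \emph{folded value} of $G$ are
\begin{align*}
\Phi^-(G)&=\inf\{c^\top x: x\in X(G),\ \text{the sum of $x$ over each integer class is an integer}\},\\
\Phi^+(G)&=\inf\{c^\top x: x\in X(G),\ \text{$x$ is an integer constant on each integer class}\}.
\end{align*}
\end{definition}

Let $\bar x$ be obtained by replacing each entry of $x$ by its mean over its stable class. Put $a_{RC}=\sum_{j\in C}A_{ij}$ for $i\in R$, and let $\bar A$ have the entry $a_{RC}/|C|$ throughout the block $R\times C$. Each column of this block of $A$ has sum $|R|a_{RC}/|C|$. Therefore
\begin{equation}\label{avg}
(A\bar x)_i=(\bar Ax)_i=\frac1{|R|}\sum_{i'\in R}(Ax)_{i'}\qquad(i\in R).
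\end{equation}
So averaging preserves $X(G)$, the cost, and the class sums, as in \cite{gkms}. It follows that $\Phi^\pm(G)$ are the values of the \emph{quotient programs}
\begin{equation}\label{quot}
\min\ \sum_C|C|c_Cy_C\quad\text{s.t.}\quad\sum_Ca_{RC}\,y_C\circ_R b_R,\quad l_C\le y_C\le u_C,
\end{equation}
with the rounded bounds. On integer classes one requires $|C|y_C\in\bZ$ for $\Phi^-$ and $y_C\in\bZ$ for $\Phi^+$. These programs depend only on the parameters. Thus $\Phi^\pm$ are invariant under $\sim$, and
\begin{equation}\label{sandwich}
\Phi^-(G)\le\obj(G')\le\Phi^+(G)\qquad\text{for all }G'\sim G.
\end{equation}

If $x$ has an integer sum on each integer class, we can \emph{spread} it: replace its entries in each such class by the floor or the ceiling of their mean, keeping the sum. Spreading preserves $\bar x$, the cost, and the rounded bounds.

\section{How Far Apart Indistinguishable MILPs Can Be}\label{sec:range}

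The counterexample of \cite{milp} imposes $x_j+x_k=1$ on binary variables along the edges of a hexagon, or of two triangles, and minimizes $\sum_jx_j$. The optimal values are $3$ and $+\infty$, which are precisely $\Phi^-$ and $\Phi^+$. We show that both ends of \eqref{sandwich} are attained in general. Let $\bar G$ be $G$ with $A$ replaced by $\bar A$.

\begin{theorem}\label{thm:range}
For weighted GNNs and every MILP $G$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\min_{G'\sim G}\obj(G')=\Phi^-(G)$, and $\bar G$ attains the minimum.
\item If $G$ has finite bounds and two constraints in one stable class, then $\max_{G'\sim G}\obj(G')=\Phi^+(G)$.
\item If all constraint classes are singletons, then $\obj(G')=\Phi^-(G)$ for all $G'\sim G$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The stable partition of $G$ is equitable for $\bar G$ with the same parameters, so $\bar G\sim G$. Let $x$ be admissible for $\Phi^-(G)$, and spread it to $x'$. By \eqref{avg}, $\bar Ax'=A\bar x\circ b$. Thus $x'$ is feasible for $\bar G$ and has the cost of $x$. This gives $\obj(\bar G)\le\Phi^-(G)$, and \eqref{sandwich} gives the rest.

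(ii) Choose an integer $N\ge1$ such that all bounds lie in $[-N,N]$. List the pairs of integer variables that share a class as $(j_k,j_k')$, $k=0,1,\dots$, and put
\[
w=\sum_k(2N+1)^k(e_{j_k}-e_{j_k'}).
\]
Suppose that $x\in[-N,N]^n$ is integral on $I$. Then $w^\top x\in\bZ$. If some difference $x_{j_k}-x_{j_k'}$ is nonzero, the least such $k$ gives $w^\top x\not\equiv0\pmod{(2N+1)^{k+1}}$. Hence $|w^\top x|\ge1$ unless $x$ is constant on every integer class.

Let $i\ne i'$ share a class, and choose $M$ with $|(\bar Ax)_i-b_i|<M$ on $[-N,N]^n$. Let $\hat G$ have the features of $G$ and the matrix
\[
\bar A+M(e_i-e_{i'})w^\top.
\]
The added matrix has zero row and column sums in each block, so $\hat G\sim G$. Rows $i$ and $i'$ of $\hat G$ read
\[
(\bar Ax)_i\pm Mw^\top x\ \circ_i\ b_i.
\]
If $|w^\top x|\ge1$, one left side is above $b_i$ and the other is below, so one of the rows is violated. Every feasible point of $\hat G$ is therefore constant on the integer classes of $G$ and satisfies $\bar Ax\circ b$. By \eqref{avg}, its average is admissible for $\Phi^+(G)$. So $\obj(\hat G)\ge\Phi^+(G)$, and \eqref{sandwich} gives equality.

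(iii) The constraint classes of $G'$ are singletons too. Equitability then makes every block of its matrix constant, and (i) applies to $G'$.
\end{proof}

Edge-aware GNNs can notice these changes of coefficients. Their advantage disappears under a harmless reformulation. For each integer variable $x_j$, with class $C$, introduce continuous \emph{copies} $z_{jk}$, $k\in C$, with cost zero and the bounds of $x_j$. Add the \emph{links}
\[
z_{jk}-x_j\le0,\qquad z_{jk}-x_j\ge0,
\]
and replace $x_j$ by $|C|^{-1}\sum_kz_{jk}$ in $Ax\circ b$. Call the result $\Gs$. The links force $z_{jk}=x_j$, so $\Gs$ describes the same problem as $G$.

\begin{theorem}\label{thm:split}
For both architectures and every MILP $G$,
\[
\min_{G'\sim\Gs}\obj(G')=\Phi^-(G),\qquad\max_{G'\sim\Gs}\obj(G')=\Phi^+(G).
\]
\end{theorem}

\begin{proof}
Extend the stable partition of $G$ by three classes for each integer class $C$: its copies, its $\le$-links, and its $\ge$-links. The resulting partition $\nu$ is equitable for $\Gs$. It remains equitable, with the same parameters, if $x_j$ is replaced by $x_k$ in all $\ge$-links, or in all links. Indeed, each variable of $C$ still lies in exactly $|C|$ links of either kind.

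The first replacement gives $x_k\le z_{jk}\le x_j$ for all $j,k\in C$. This forces $x$ and its copies to take one value on $C$, so the optimal value is $\Phi^+(G)$.

The second replacement gives $z_{jk}=x_k$, so the original constraints see each integer variable replaced by its class mean. A feasible point therefore gives a point admissible for $\Phi^-(G)$ of the same cost. Conversely, averaging and then spreading an admissible point gives a feasible point. The optimal value is $\Phi^-(G)$.

By \eqref{sandwich}, it remains to show $\Phi^\pm(\Gs)=\Phi^\pm(G)$. Since $X(\Gs)$ projects onto $X(G)$, it suffices to show that the integer classes agree. Let $\pi$ be the stable partition of $\Gs$, which $\nu$ refines. The links are the constraints with nonzero sum over the integer variables. The copies are the continuous variables with nonzero sum over the links. So no class of $\pi$ mixes old and new vertices.

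Each copy has one $\le$-link, and each link contains one copy and one integer variable. Hence copies in a common class of $\pi$ come from variables in a common class. Conversely, let $j,j'$ share a class of $\pi$. They have equally many links, and hence the same number $h$ of copies. All $\le$-links of $j$ lie in one class of $\pi$. By equitability those of $j'$ lie there too, so the copies of $j$ and $j'$ share a class.

The classes of copies thus correspond to the integer classes of $\pi$. The block between a class of old constraints and a class of copies is the corresponding block of $A$, with each column repeated $h$ times and divided by $h$. Therefore $\pi$ restricts to an equitable partition of $G$. The stable partition of $G$ refines this restriction and is the coarsest equitable partition, so the two are equal.
\end{proof}

\section{Representable Foldable MILP Problems}\label{sec:rep}

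Call a family of MILPs \emph{representable} if it satisfies the conclusions of \cite[Theorems 4.2 and 4.3]{milp}. That is, on each dataset from the family, GNNs can decide feasibility, decide whether $\obj$ is finite, and approximate its finite values to any precision. An instance is \emph{MP-tractable} if $A=\bar A$. For edge-aware GNNs this is the definition of \cite{branch}. For weighted GNNs we use their own stable partition.

\begin{theorem}\label{thm:value}
The family $\calD^-=\{G:\obj(G)=\Phi^-(G)\}$ is representable, with zero error. It contains
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item every MILP in which integer variables of the same class have equal columns, and hence every MP-tractable or unfoldable MILP;
\item every MILP with the same optimal value as its linear relaxation.
\end{enumerate}
For weighted GNNs, every representable family that contains the MP-tractable instances is a subset of $\calD^-$.
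\end{theorem}

There is also a criterion for individual instances. Call $G$ \emph{determined} if every $G'\sim G$ has the same optimal value. By Lemma~\ref{lem:gnn}, these are exactly the instances that can be added to every representable family without destroying representability.

\begin{theorem}\label{thm:det}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\Phi^-(G)=\Phi^+(G)$, then $G$ is determined.
\item For weighted GNNs, an MILP with finite bounds is determined if and only if $\Phi^-(G)=\Phi^+(G)$ or all its constraint classes are singletons.
\item For both architectures and arbitrary bounds, $\Gs$ is determined if and only if $\Phi^-(G)=\Phi^+(G)$.
\end{enumerate}
The same holds for feasibility in place of the optimal value, if $\Phi^-=\Phi^+$ is replaced by the condition that the two quotient programs are both feasible or both infeasible.
\end{theorem}

For \eqref{q3}, let $\calD^+$ be the family of MILPs that have an optimal solution constant on every integer class. Equivalently, $\Phi^+$ is attained and equals $\obj$.

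\begin{theorem}\label{thm:sol}
For every dataset in $\calD^+$, some GNN outputs an optimal solution of each instance. If $G\notin\calD^+$, then the output of every GNN has $\ell_\infty$-distance at least $1/2$ from every optimal solution of $G$.
\end{theorem}

If the integer classes are singletons, both quotient programs are exact. All three questions then have a positive answer, however the constraints and continuous variables fold. Folded integer variables can be harmless as well. Minimize $\sum_jx_j$ over six binary variables, subject to $4x_j+4x_k\ge7$ along the edges of a hexagon. This instance has a single variable class, is not MP-tractable, and is not identified by the WL test. Its linear relaxation has value $21/4$. Nevertheless $\Phi^-=\Phi^+=6$, so all three theorems apply.

The positive parts of Theorems~\ref{thm:value} and~\ref{thm:sol} extend from datasets to finite Borel measures; see Appendix~\ref{app:rep}.

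\section{Sharp Thresholds for Symmetry Breaking via Random Features}\label{sec:random}

We now append a discrete label to the feature of each vertex. A foldable MILP may have no equivariant choice of optimal solution, so in \eqref{q3} the solution returned is allowed to depend on the labels.

\subsection{Labels on all vertices}
Let the labels be independent and uniform in $[q]$. This is the model of \cite{milp} with $[0,1]$ replaced by $q$ values.

\begin{theorem}\label{thm:random}
For every $\lambda>0$ there is $q_0$ with the following property. Let $q\ge\max\{q_0,p/\lambda\}$, and take any dataset of MILPs with at most $p$ integer variables. There are GNNs that, on each instance, give the exact feasibility, the exact optimal value, and an optimal solution if one exists, with probability at least
\[
\Big(1-\frac1q\Big)^{\lfloor p/2\rfloor}-\frac{3p^2}{2q^3}.
\]
Conversely, for all $m\ge1$ and $n\ge p$ there is a feasible mixed-binary instance of that size, with $p$ binary variables and finite bounds, such that for every $q$ and every GNN the output has $\ell_\infty$-distance less than $1/2$ from a feasible point with probability at most $(1-1/q)^{\lfloor p/2\rfloor}$.
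\end{theorem}

If $p\to\infty$ and $p/q\to\lambda$, both bounds tend to $e^{-\lambda/2}$. The upper bound increases with $q$, so we obtain the following.

\begin{corollary}
Fix $\epsilon\in(0,1)$. The least $q$ for which \eqref{q1}--\eqref{q3} can be answered with probability at least $1-\epsilon$ on each instance of every dataset with $p$ integer variables is
\[
(1+o(1))\,\frac{p}{2\ln\frac1{1-\epsilon}}\qquad(p\to\infty),
\]
uniformly in $m$ and $n$.
\end{corollary}

In this regime order $p$ pairs of integer variables share a label, and the labeled graph may well be foldable. The proof separates two cases. If exchanging two variables is not a symmetry of the problem, they stay in one stable class with probability at most $3/q^3$. If it is a symmetry, convexity lets us adapt the optimal solution to the labels.

\subsection{Labels on the integer variables only}
The labels on the other vertices are essential to Theorem~\ref{thm:random}. A \emph{scheme} is a random list $\Lambda=(\omega^1,\dots,\omega^T)$ of maps $[p]\to[q]$, whose distribution does not depend on the instance. In run $t$, the $j$th integer variable gets the label $\omega^t(j)$, and all other vertices get $0$.

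A \emph{predictor} evaluates GNNs in each run. It answers \eqref{q1} and \eqref{q2} by arbitrary functions of their graph-level outputs, and \eqref{q3} by the node-level output of one of the runs. We accept a value or a solution if its error is less than $1/2$, in $\ell_\infty$ for solutions.

The \emph{guarantee} of $\Lambda$ for a question is the supremum of all $\sigma$ such that, for every dataset of mixed-binary MILPs with finite bounds and $p$ binary variables, some predictor succeeds with probability at least $\sigma$ on each instance. Here $m$ and $n$ are unrestricted, and \eqref{q3} concerns feasible instances.

Say that $\omega$ \emph{separates} $S\subseteq[p]$ if no label occurs both in $S$ and in its complement $S^c$.

\begin{theorem}\label{thm:scheme}
The guarantee of any scheme $\Lambda$ for \eqref{q2}, and also for \eqref{q3}, is exactly
\[
s(\Lambda)=\min_{S\subseteq[p]}\bP\big(\text{some $\omega^t$ separates $S$}\big).
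\]
It is achieved with exact answers. The guarantee for \eqref{q1} lies between $s(\Lambda)$ and $(1+s(\Lambda))/2$.
\end{theorem}

\begin{corollary}\label{cor:scheme}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Use one run with independent uniform labels. If $p\to\infty$ and $p^2/q\to\lambda\in(0,\infty]$, the guarantees for \eqref{q2} and \eqref{q3} tend to $e^{-\lambda/4}$. This remains true if general integer variables with finite bounds are allowed.
\item Use one run for each way of giving distinct marks to $k$ integer variables, all others sharing one further label. The guarantee for each of \eqref{q1}--\eqref{q3} is $1$ if and only if $k\ge\lfloor p/2\rfloor$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:concl}

Two quotient programs govern what a message-passing GNN can infer about the feasibility, value, and solutions of an MILP. Order $p$ random labels, placed on all vertices, are necessary and sufficient to answer the three questions together on every instance. Like the theorems of \cite{milp}, ours concern expressive power and give no bound on network size or training cost.

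Two questions remain. For edge-aware GNNs, the converse in Theorem~\ref{thm:det} concerns $\Gs$, and we do not characterize when $G$ itself is determined. Also, the converse in Theorem~\ref{thm:random} concerns solutions, so fewer labels may suffice for \eqref{q1} and \eqref{q2} alone.

\appendix

\section{Proofs for Section~\ref{sec:rep}}\label{app:rep}

\begin{lemma}\label{lem:quot}
On any dataset, GNNs can decide whether each of $\Phi^\pm$ is $+\infty$, $-\infty$, or finite, output the finite values exactly, and output a minimizer for $\Phi^+$ whenever one exists.
\end{lemma}

\begin{proof}
In the coloring of Lemma~\ref{lem:gnn}(b), the color counts determine the programs \eqref{quot}, with unknowns indexed by colors. For each vector of counts, fix a minimizer $y$ of the program for $\Phi^+$, if there is one. Assign to variable $j$ the entry of $y$ at the color of $j$. All required outputs now have the form in Lemma~\ref{lem:gnn}(b).
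\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Representability follows from Lemma~\ref{lem:quot}. In case (a), spreading leaves $Ax$ unchanged. It therefore turns a point admissible for $\Phi^-$ into a feasible point of the same cost. Case (b) holds because $\Phi^-$ lies between the value of the linear relaxation and $\obj$.

Now let $G$ belong to a family that contains the MP-tractable instances and is representable by weighted GNNs. Since $\bar G\sim G$, their stable partitions have equally many classes. The stable partition of $G$ is equitable for $\bar G$, so it is also the stable partition of $\bar G$. Thus $\bar G$ is MP-tractable and belongs to the family. By Lemma~\ref{lem:gnn}(a), representability on $\{G,\bar G\}$ forces $\obj(G)=\obj(\bar G)$. The latter equals $\Phi^-(G)$ by Theorem~\ref{thm:range}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
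Parts (i), (ii), and (iii) follow from \eqref{sandwich}, Theorem~\ref{thm:range}, and Theorem~\ref{thm:split}, respectively. For feasibility, apply the nondecreasing function $v\mapsto\mathbb I_{v=+\infty}$ to the same statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sol}]
On $\calD^+$, the minimizer in Lemma~\ref{lem:quot} is an optimal solution. If $G\notin\calD^+$, every optimal solution has two entries in a common integer class that differ by at least $1$. A GNN gives these variables the same output, so it misses one of the entries by at least $1/2$.
\end{proof}

We next give the version for measures. As in \cite{milp}, the instances of size $m\times n$ form a finite disjoint union of Euclidean spaces.

\begin{theorem}
Let $\mu$ be a finite Borel measure on this space and let $\epsilon,\delta>0$. There are GNNs that, outside a set of measure less than $\epsilon$, decide feasibility and finiteness and approximate $\obj$ within $\delta$ on $\calD^-$, and approximate an optimal solution within $\delta$ on the instances of $\calD^+$ with finite bounds.
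\end{theorem}

\begin{proof}
In each Euclidean component, the instances with a given stable partition and given rounded bounds form a semialgebraic set. There are countably many such sets. On each of them, fixing the integer quantities in \eqref{quot} leaves a linear program whose value is semialgebraic in the data. Hence $\Phi^\pm$ are Borel.

Order the stable classes so that the table of parameters is lexicographically least, recording formal sums as sorted lists. This order is unique, since Lemma~\ref{lem:gnn} shows that the identity is the only matching of a stable partition with itself. It is therefore preserved by matchings. If the bounds are finite and the program for $\Phi^+$ is feasible, select its lexicographically least minimizer, and otherwise select $0$. For fixed finite rounded bounds only finitely many integer assignments occur, so this selection is Borel too.

By Lusin's theorem, the selection, the finite values of $\Phi^-$ extended by zero, and the relevant indicators are continuous on a compact set whose complement has measure less than $\epsilon$. GNN outputs, viewed as functions of $G$ or of $(G,j)$, form an algebra of continuous functions containing the constants, because GNNs can be run in parallel. By Lemma~\ref{lem:gnn}(b), our targets agree at any two points that this algebra does not separate. The Stone--Weierstrass theorem gives uniform approximation on the compact set, and the indicators are recovered by thresholding at $1/2$.
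\end{proof}

\section{Proofs for Section~\ref{sec:random}}

Write $(G,\omega)$ for $G$ with the labels $\omega$ appended to its features. Section~\ref{sec:prelim} and Lemma~\ref{lem:quot} apply unchanged to labeled graphs. Call $\omega$ \emph{good} for $G$ if $\Phi^+(G,\omega)=\obj(G)$, and the left side is attained whenever the right side is. A dataset has only finitely many labeled versions. By Lemma~\ref{lem:quot}, one choice of GNNs therefore answers \eqref{q1}--\eqref{q3} exactly on all of them that have good labels. A \emph{label set} is the set of indices that carry a given label.

\subsection{Labels on all vertices}
Two integer variables are \emph{interchangeable} if they have the same features in $G$ and exchanging their coordinates preserves $\{x\in\bR^n:Ax\circ b\}$. This is an equivalence relation, because $(j\,h)=(j\,k)(k\,h)(j\,k)$. We call its classes \emph{groups}.

\begin{lemma}\label{lem:pair}
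Let $q\ge2$. Two integer variables that are not interchangeable share a stable class of $(G,\omega)$ with probability at most $3/q^3$.
\end{lemma}

\begin{proof}
Say that a fixed vector $v$ \emph{cancels} if its sum over every label set is zero. We need two estimates.

First, if $v_h\ne0$, then $v$ cancels with probability at most $1/q$, conditionally on all other labels. Indeed, $h$ must receive the unique label at which the other entries have nonzero sum.

Second, if $v$ has at least three nonzero entries, it cancels with probability at most $3/q^2$. To see this, fix three such entries and condition on all other labels. Let $B$ be the set of labels at which the other entries have nonzero sum. The three remaining labels must cover $B$, and any label outside $B$ that they use must be used at least twice. The number of possibilities is at most $q$ if $|B|=0$, at most $1+3(q-1)$ if $|B|=1$, and at most $6$ if $|B|\ge2$. Each bound is at most $3q$, out of $q^3$ choices.

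Let $j,k$ be the two variables, and let $v$ be column $j$ of $A$ minus column $k$. Suppose they share a class for some $\omega$. Then they have equal features and labels, and $v$ sums to zero on each constraint class. In particular $v$ cancels. We have $v\ne0$, since $j,k$ are not interchangeable, so $v$ has at least two nonzero entries. If it has three or more, the second estimate and the independent event $\omega_j=\omega_k$ give the bound.

Otherwise $v$ is supported on two rows $i,i'$. These rows must share a class, so they have equal features and labels, and the difference $v'$ of rows $i$ and $i'$ cancels. Suppose $v'$ vanished outside $\{j,k\}$. Then $v_i+v_{i'}=0$ and $v'_j+v'_k=0$ would give
\[
A_{ij}=A_{i'k},\qquad A_{ik}=A_{i'j}.
\]
Exchanging $j$ and $k$ would then exchange the constraints $i,i'$ and fix all others, making $j,k$ interchangeable. Hence $v'_h\ne0$ for some $h\notin\{j,k\}$, which can be chosen independently of $\omega$. By the first estimate, the probability that $\omega_j=\omega_k$, $\omega_i=\omega_{i'}$, and $v'$ cancels is at most $1/q^3$.
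\end{proof}

\begin{lemma}\label{lem:sum}
For every $\lambda>0$ there is $q_0\ge2$ such that the following holds for $q\ge q_0$ and $2\le k\le\lambda q$. If $k$ points receive independent uniform labels, then with probability at least $1-1/q$ every $r\in\{0,\dots,k\}$ is the size of a union of label sets.
\end{lemma}

\begin{proof}
Let $N$ be the number of singleton label sets and $M$ the largest size of a label set. The condition $N\ge M-1$ suffices: take nonsingleton sets as long as the total stays at most $r$, and complete it with singletons.

For $k=2$ the condition holds with probability $1-1/q$. For $3\le k\le q^{1/4}$, it holds unless two different pairs of points each have equal labels. That event has probability at most $k^4/(8q^2)\le1/q$.

Finally let $k>q^{1/4}$, and put $\gamma=e^{-2\lambda}$ and $h=\lceil\gamma k/2\rceil$. Then $\bE N=k(1-1/q)^{k-1}\ge\gamma k$, and changing one label changes $N$ by at most $2$. The bounded differences inequality and a union bound give
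\[
\bP(N\le\gamma k/2)\le e^{-\gamma^2k/8},\qquad
\bP(M\ge h)\le q\binom kh q^{-h}\le\frac{q\lambda^h}{h!}.
\]
Both bounds are $o(1/q)$, uniformly in $k>q^{1/4}$. Outside these events, $N>M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
It suffices to bound the probability of good labels for a fixed instance $G$. If $G$ is infeasible, all labels are good. Otherwise choose a sequence of feasible points whose costs tend to $\obj(G)$, and take it constant if the optimum is attained.

Suppose that $j,k$ lie in one group and $x_j\ge x_k+2$. Then $x-e_j+e_k$ lies on the segment between $x$ and the point obtained by exchanging $x_j$ and $x_k$. It is therefore feasible, has the same cost, and has a smaller value of $\sum_{j\in I}x_j^2$. Repeating this step, we may assume that entries within a group differ by at most $1$, at every point of the sequence.

Pass to a subsequence on which, for each group $K$, the residue $r_K\in\{0,\dots,|K|-1\}$ of $\sum_{j\in K}x_j$ modulo $|K|$ is constant. Exactly $r_K$ entries in $K$ then exceed the others by $1$. By interchangeability, we may place them on any $r_K$ variables of $K$.

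Let $E_1$ be the event that each group $K$ has a union of its own label sets of size $r_K$. This condition is automatic for singleton groups. There are at most $\lfloor p/2\rfloor$ other groups, and their labels are independent. Lemma~\ref{lem:sum} gives
\[
\bP(E_1)\ge(1-1/q)^{\lfloor p/2\rfloor}.
\]
Let $E_2$ be the event that each integer class of $(G,\omega)$ lies inside a group. Lemma~\ref{lem:pair} gives
\[
\bP(E_2^c)\le\binom p2\frac3{q^3}\le\frac{3p^2}{2q^3}.
\]
On $E_1\cap E_2$, place the larger entries on the unions supplied by $E_1$. Every integer class lies within one group and carries one label. So every point of the sequence becomes constant on integer classes, and $\omega$ is good.

For the converse, take zero costs, $p$ binary variables, and the constraint
\[
\sum_{t=1}^{\lfloor p/2\rfloor}3^t(x_{2t-1}+x_{2t})=\sum_{t=1}^{\lfloor p/2\rfloor}3^t.
\]
Pad the instance with rows $0=0$ and unused continuous variables in $[0,1]$. By uniqueness of ternary expansions, the constraint says that $x_{2t-1}+x_{2t}=1$ for every $t$. The two variables of a pair have equal columns and features. If their labels agree, so do their outputs, and the distance to every feasible point is at least $1/2$. The probability that this happens for no pair is $(1-1/q)^{\lfloor p/2\rfloor}$.
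\end{proof}

\subsection{Labels on the integer variables only}
We construct instances in which a prescribed set $S$ supports an optimal solution, but is invisible under every labeling that fails to separate it. The instances may be exponentially large.

Let $S\subseteq[p]$ with $1\le r=|S|\le p/2$, and put $d=2r(p-r)$. Let $(j_t,k_t)_{t\in[d]}$ list every pair of $S\times S^c$ exactly twice. For a permutation $g$ of $[p]$ and $\tau\in[p]^d$, define
\[
\Delta_g(\tau)=\prod_{t=1}^d\big(\mathbb I_{\tau_t=g(j_t)}-\mathbb I_{\tau_t=g(k_t)}\big).
\]
Let $\Gamma=\{g:gS\in\{S,S^c\}\}$, and set
\[
\mu=\sum_g|\Delta_g|,\qquad\mu'=\mu-\sum_{g\in\Gamma}\Delta_g,
\]
where the first sum runs over all permutations. Both functions take nonnegative integer values. They have equal totals, because each $\Delta_g$ sums to zero.

\begin{lemma}\label{lem:hide}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
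\item For every $r$-set $S'$, the function $\mu$ is positive somewhere on $(S')^d$. The same holds for $\mu'$ if $S'\notin\{S,S^c\}$.
\item The function $\mu'$ vanishes on $S^d$.
\item Suppose $\omega$ does not separate $S$. For $w\in[q]^d$, $t\in[d]$, and $j\in[p]$, the sum
\[
N(w,t,j)=\sum_{\tau:\ \omega\circ\tau=w,\ \tau_t=j}\mu(\tau)
\]
depends on $j$ only through $\omega(j)$, and is unchanged when $\mu$ is replaced by $\mu'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $g$ with $gS=S'$ and put $\tau_t=g(j_t)$. Then $\Delta_g(\tau)=1$. We have $\mu\ge|\Delta_g|$ always, and $\mu'\ge|\Delta_g|$ for $g\notin\Gamma$.

(b) Let $\tau\in S^d$ and $\Delta_g(\tau)\ne0$. Then $\tau$ selects a member of every pair in $gS\times gS^c$, so its entries include all of $gS$ or all of $gS^c$. Both sets have at least $r$ elements, so the included set equals $S$. Thus $g\in\Gamma$, and $\tau$ selects either all first members or all second members. Since $d$ is even, $\Delta_g(\tau)=1$. Every contribution to $\mu(\tau)$ is therefore removed in $\mu'(\tau)$.

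(c) The function $\mu$ is invariant under applying one permutation of $[p]$ to all entries of $\tau$. Exchanging two points with equal labels gives the first claim.

For the second, choose $j_*\in S$ and $k_*\in S^c$ with equal labels, and let $g\in\Gamma$. The unordered pair $\{j_*,k_*\}$ occurs in two factors of $\Delta_g$, and hence at some position $t'\ne t$. The sum of $\Delta_g$ over the indicated tuples factors over the positions. Its factor at $t'$ is
\[
\pm\big(\mathbb I_{\omega(j_*)=w_{t'}}-\mathbb I_{\omega(k_*)=w_{t'}}\big)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
\emph{Achieving $s(\Lambda)$.} Use the GNNs of Lemma~\ref{lem:quot}, and select a run with the least value of $\Phi^+(G,\omega^t)$. The answer is always correct on infeasible instances. For a feasible instance, let $S$ be the support of the binary part of an optimal solution. Every labeling that separates $S$ is good, and no run gives a value below $\obj(G)$. So all answers are exact with probability at least $s(\Lambda)$.

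\emph{The hard instances.} Let $S$ attain the minimum $s=s(\Lambda)$. We may assume $s<1$ and, after complementing, $1\le r=|S|\le p/2$. Fix an integer $H\ge1$. For $\kappa\in\{0,\dots,H\}$, the instance $G_\kappa$ has variables $x\in\{0,1\}^p$ and $y\in[0,H]$. It minimizes $y$ subject to $\sum_jx_j=r$ and the following gadgets.

A gadget of level $h\in[H]$ and type $\tau\in[p]^d$ has its own continuous variables $z_1,\dots,z_d\in[0,1]$ and the constraints
\[
z_t-x_{\tau_t}=0\quad(t\in[d]),\qquad\sum_{t=1}^dz_t-\frac yh\le d-1.
\]
It forces $y\ge h$ if all $x_{\tau_t}$ equal $1$, and otherwise imposes nothing on $(x,y)$. The instance $G_\kappa$ contains $\mu(\tau)$ such gadgets for $h\le\kappa$, and $\mu'(\tau)$ of them for $h>\kappa$. All $G_\kappa$ have the same size.

Lemma~\ref{lem:hide}(a) forces $y\ge\kappa$, and part (b) shows that $x=\mathbf 1_S$, $y=\kappa$ is feasible. Hence $\obj(G_\kappa)=\kappa$. By part (a), every optimal solution of $G_0$ has $x\in\{\mathbf 1_S,\mathbf 1_{S^c}\}$.

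\emph{Indistinguishability.} Suppose $\omega$ does not separate $S$. Partition the binary variables by label, and make $y$ and the row $\sum_jx_j=r$ singletons. Classify each gadget vertex by its role in the gadget (including its position $t$), the level $h$, and the word $w=\omega\circ\tau$.

The class of a gadget vertex determines the classes of its neighbors and the corresponding weights. The variable $x_j$ lies in $N(w,t,j)$ equations of the class indexed by $(h,w,t)$. There are $\sum_jN(w,1,j)$ gadgets with given $(h,w)$, which determines the class sizes and the sums at $y$. By Lemma~\ref{lem:hide}(c), the partition is equitable for both architectures, with parameters independent of $\kappa$. Thus all $(G_\kappa,\omega)$ are equivalent.

\emph{The upper bounds.} With probability $1-s$, no run separates $S$. In that event, the output of each run on $G_0$ agrees at some $j\in S$ and $k\notin S$. It then has distance at least $1/2$ from every optimal solution. So the guarantee for \eqref{q3} is at most $s$.

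In the same event the predicted value is the same for all $G_\kappa$, and is accepted for at most one of them. Some $G_\kappa$ therefore has success probability at most
\[
s+\frac{1-s}{H+1}.
\]
Letting $H\to\infty$ proves the claim for \eqref{q2}. For \eqref{q1}, take $H=1$ and change the upper bound of $y$ to $0$. Then $G_0$ is feasible and $G_1$ is infeasible, and the same argument gives $(1+s)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scheme}]
(a) First let $\lambda<\infty$. If $D$ is the number of distinct labels on an $r$-set, that set is separated with probability
\[
\bE\big[(1-D/q)^{p-r}\big]\ge(1-r/q)^{p-r}\ge e^{-\lambda/4}-o(1),
\]
uniformly in $r$. For $r=\lfloor p/2\rfloor$ we have $\bE(r-D)\le r^2/(2q)=O(1)$. Hence $D/r\to1$ in probability, and the left side tends to $e^{-\lambda/4}$. Theorem~\ref{thm:scheme} gives the claim for mixed-binary programs.

Allowing general integer variables cannot increase the guarantee. For a matching lower bound, let $x$ be an optimal solution and let $S$ be the set of integer variables at which $x$ is odd. Suppose that $\omega$ separates $S$ and uses no label three times. Each integer class is then a singleton, or a pair on which the entries of $x$ have equal parity. By \eqref{avg}, the average of $x$ over the stable partition of $(G,\omega)$ is again an optimal solution, so $\omega$ is good. Some label is used three times with probability at most $p^3/(6q^2)=o(1)$.

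Finally, splitting each label uniformly into several labels can only help separation. If $p^2/q\to\infty$, we may therefore compare with a multiple $q'$ of $q$ for which $p^2/q'$ tends to any prescribed finite positive limit. The guarantees tend to $0$.

(b) This scheme is deterministic. By Theorem~\ref{thm:scheme}, each guarantee is $1$ exactly when every set is separated in some run. A run separates $S$ if and only if its $p-k$ unmarked variables lie all in $S$ or all in $S^c$. Such a run exists for every $S$ if and only if $p-k\le\lceil p/2\rceil$.
\end{proof}

\end{document}
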